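# Exact Leakage of Affine Encoders above a Critical Redundancy in the Shannon Cipher System with Positive Symmetric Side Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oohama and Santoso proposed to protect the Shannon cipher system by passing the ciphertext through an affine encoder. Their adversary knows the encoder, observes the key $K^n$ through a noisy channel, and stores a description of rate $R_{\mathcal A}$ of the output $Z^n$. We study this system for symmetric side channels with positive transition probabilities. Let $r$ be the rate of the encoder's kernel, and let $g$ be the information bottleneck function of the channel. Every affine encoder leaks its compressed key at rate at least $[g(R_{\mathcal A}+r)-r]^+$. We prove that random affine encoders attain this value under an explicit single-letter condition on $r$. For every such channel, the condition holds on an interval at the upper end of the nontrivial range $0<r<I(K;Z)$. For very noisy channels, it holds on all but a vanishing fraction of that range. For full-support sources whose redundancy meets the condition, this determines the reliable and secure rate region up to its boundary. The storage threshold is the Wyner–Ziv type quantity $\min\{I(U;Z|K):H(K|U)\le H(X)\}$, which is strictly smaller than the one-helper threshold previously claimed to be achievable.

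## I. Introduction

We consider a cryptosystem in which a source $X^n$ over a field of size $q$ is encrypted with a uniform key $K^n$. Before transmission, the ciphertext is compressed by an affine map of rate $R$. An adversary receives a noisy version $Z^n$ of the key and can keep $nR_{\mathcal A}$ nats about it. Oohama and Santoso [1] introduced this model because an affine encoder can be attached to a system that is already in use. They asked which pairs $(R_{\mathcal A},R)$ permit reliable and secure transmission.

The answer proposed in [1] comes from the one-helper source coding problem [2], [3], through the privacy amplification theorem of Watanabe and Oohama [4]. It asserts security whenever
$$R_{\mathcal A}<\min\{I(U;Z):H(K|U)\le R\}.$$
The model was later extended to two sources [5] and to general encryption [6]. Takeuchi and Watanabe [7] found the exact strong converse exponent of the underlying source coding problem.

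The argument of [1] is valid for an adversary whose storage map is fixed before the encoder is drawn. The problem posed there, however, requires one encoder to withstand all storage maps, and Lemma 8 of [1] exchanges these two quantifiers. A union bound cannot repair this, since there are doubly exponentially many storage maps and only $e^{O(n^2)}$ affine encoders.

We treat the problem with the quantifiers as posed, for symmetric side channels with positive transition probabilities. Put $r=\log q-R$. We first show that knowledge of the encoder is worth $r$ additional nats of storage per symbol. Thus the inner bound of [1] fails for these channels. Our main result is that, for $r$ in an explicit range, this knowledge is worth no more. In that range the threshold is
$$\min\{I(U;Z|K):H(K|U)\le R\}.$$
This expression belongs to Wyner–Ziv coding [8] and to key generation with limited communication [9]. We do not prove its tightness outside that range, and in particular not for nearly uniform sources.

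The main step is a sharp expansion inequality for arbitrary sets of syndromes of a random linear code. In the binary case it says that, in our range of rates, Mrs. Gerber's lemma [10] holds for sets of syndromes until the syndrome space is filled. To prove it, we attach a random walk to a hypothetical counterexample. After any number of steps, a suitably conditioned version of the walk retains $nr$ nats about its starting point. On the other hand, every step must lose a fixed amount of information.

Several ingredients are borrowed. The attack uses syndromes in the manner of Körner and Marton [11]. We also use the counting argument of Zyablov and Pinsker [12], change of measure as in [13], extraction by small-bias noise as in [14], and an entropy inequality of Kaimanovich and Vershik [15]. Conditioned walks controlled by their divergence appear, for a different purpose, in the work of Sağlam [16].

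## II. Problem Formulation

### A. Preliminaries

*Source and key:* Let $\mathcal X$ be the field with $q$ elements. The source $X^n$ is i.i.d. with law $p_X$. The key $K^n$ is i.i.d. with the uniform law $p_K$. Logarithms are natural, and $[a]^+=\max\{a,0\}$. A conditional divergence $D(Q_{V|V'}\|\cdot)$ is averaged over $V'$ under $Q$.

*Side channel:* The sequence $Z^n$ is the output of a memoryless channel $W$ with input $K^n$, and $(K^n,Z^n)$ is independent of $X^n$. Throughout the paper, $W$ is *positive symmetric*. This means that $Z=(S,Y)\in\mathcal Z=\mathcal S\times\mathcal X$ with $\mathcal S$ finite, and
$$W(s,y|k)=p_S(s)\,p_{N|S}(k-y|s),\qquad p_S>0,\quad p_{N|S}>0 .$$
Equivalently, $K=Y+N$, where $Y$ is uniform and independent of $(S,N)$. We call $S$ the state. Additive noise of full support is one example. Another is the binary-input Gaussian channel in which the sign $Y$ and a quantized magnitude $S$ are observed.

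We write $\overline W(k|s,y)=p_{N|S}(k-y|s)$ for the backward channel and assume
$$I_W:=I(K;Z)=\log q-H(N|S)>0 .$$

### B. System Description

Let $A$ be an $n\times m$ matrix over $\mathcal X$ and let $b\in\mathcal X^m$. The sender transmits
$$\widetilde C^m=(X^n+K^n)A+b .$$
The receiver subtracts $K^nA+b$ and estimates $X^n$ from $X^nA$, with error probability $p_{\rm e}$. Dependent columns of $A$ carry no information, so we assume that $A$ has rank $m$.

The kernel of the encoder is $\Lambda=\{x^n:x^nA=0\}$. It acts on $\mathcal X^n$ by addition, and on $\mathcal Z^n$ by addition to $y^n$. A set or a law is called *invariant* if this action preserves it.

The adversary knows $(A,b)$. It chooses a map $\varphi_{\mathcal A}$ on $\mathcal Z^n$ with at most $e^{nR_{\mathcal A}}$ values and stores $M=\varphi_{\mathcal A}(Z^n)$.

### C. Reliability and Security

The leakage on the source is
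$$\Delta^{(n)}=I(X^n;\widetilde C^m,M)=H(X^nA+K^nA|M)-H(K^nA|M).$$
The worst-case leakage on the compressed key is
$$L_n(A,R_{\mathcal A})=\max_{\varphi_{\mathcal A}}I(K^nA;M)=\max_{\varphi_{\mathcal A}}\,[\,m\log q-H(K^nA|M)\,].$$
Clearly $\Delta^{(n)}\le L_n$.

**Definition 1.** A pair $(R_{\mathcal A},R)$ is achievable if there are affine encoders and decoders with $\limsup (m/n)\log q\le R$, $p_{\rm e}\to0$, and $\max_{\varphi_{\mathcal A}}\Delta^{(n)}\to0$. The set of achievable pairs is the reliable and secure rate region $\mathcal R_{\sf Sys}$.

This is the definition of [1] without its $\epsilon$-slack in the adversary's rate. Omitting the slack can only enlarge the region.

## III. Main Results

Let $U$ range over variables with $U\leftrightarrow Z\leftrightarrow K$ and $|\mathcal U|\le|\mathcal Z|+1$. Define
$$g(t)=\max\{I(U;K):I(U;Z)\le t\},\qquad \eta=\sup_{t>0}\frac{g(t)}{t},$$
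$$G(R)=\min\{I(U;Z|K):H(K|U)\le R\}.$$

We next describe the range in which our bounds meet. For real functions on $\mathcal X$, put $\langle f,f'\rangle=q\sum_kf(k)f'(k)$ and $\|f\|^2=\langle f,f\rangle$. Let $\xi_z=\overline W(\cdot|z)-p_K$. Its norm depends only on the state. Set
$$\sigma=\mathbb E\|\xi_Z\|^2,\qquad \tau=\mathbb E\|\xi_Z\|^4,\qquad \nu=\max\Big\{\tau,\frac{\sigma\eta}{1-\eta}\Big\},$$
$$\kappa=q\min\{1,\,2\max p_{N|S}\}\ge2 .$$
For a joint law of $Z=(S,Y)$ and $Z'=(S',Y')$, put
$$J=\log q-H(Y'-Y|S,S').$$
Let $\Gamma(r)$ be the maximum of $\mathbb E\langle\xi_Z,\xi_{Z'}\rangle$ over all joint laws with $S\sim p_S$, $S'\sim p_S$ and $J\le r$.

**Definition 2.** A number $r\in(0,I_W)$ is *admissible* if at least one of the following holds:
$$\sqrt{\Gamma(r)}+\sqrt{\frac{\kappa(I_W-r)}{1-\eta}}<\sqrt\sigma, \tag{A}$$
$$r>11\kappa^2\nu . \tag{B}$$

**Property 1.**

a) We have $0<\eta<1$. The function $g$ is concave and $\eta$-Lipschitz, and it increases strictly until it reaches its maximum $I_W$. For $0\le r<I_W$,
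$$G(\log q-r)=g^{-1}(r)-r .$$
Hence $g(R_{\mathcal A}+r)-r$ has the sign of $R_{\mathcal A}-G(\log q-r)$.

b) If $P$ and $P'$ are mixtures of the laws $\overline W(\cdot|z)$, then $\|P-P'\|^2\le\kappa D(P\|P')$.

c) We have $\Gamma(r)\le\sqrt{2\tau r}$ and $\Gamma(I_W)<\sigma$. Every $r$ in some nonempty interval $(r_0,I_W)$ is admissible. If $r$ is admissible, so is every sufficiently close smaller number.

d) Let $p_{N|S}(\cdot|s)=p_K+\varepsilon\zeta_s$, with $p_S$ and the $\zeta_s$ fixed. As $\varepsilon\to0$, all of $(0,I_W)$ except a fraction $O(\varepsilon^2)$ is admissible.

The proof is in Appendix A. In the next two theorems, $m=m_n$ satisfies $(1-m/n)\log q\to r$.

**Theorem 1.** For every $r\ge0$, every $R_{\mathcal A}>0$, and every sequence of matrices $A_n$ of rank $m$,
$$\liminf_{n\to\infty}\frac1nL_n(A_n,R_{\mathcal A})\ge[g(R_{\mathcal A}+r)-r]^+ .$$

Our main result shows that this bound is attained.

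**Theorem 2.** Let $r$ be admissible. A uniformly random matrix is good, in the sense of Lemma 1 below, with probability tending to one. For every sequence of good matrices and every $R_{\mathcal A}>0$,
$$\lim_{n\to\infty}\frac1nL_n(A_n,R_{\mathcal A})=[g(R_{\mathcal A}+r)-r]^+ .$$
Moreover, if $R_{\mathcal A}<G(\log q-r)$, then $L_n(A_n,R_{\mathcal A})$ tends to zero exponentially in $n$.

If $H(X)<H(K|Z)$, ordinary privacy amplification gives security even when all of $Z^n$ is stored. The next theorem concerns the sources for which the storage bound matters.

**Theorem 3.** Suppose that $H(K|Z)<H(X)<\log q$, and that the support of $p_X$ lies in no coset of a proper additive subgroup of $\mathcal X$. Then
$${\rm cl}\,\mathcal R_{\sf Sys}\subseteq\{(R_{\mathcal A},R):R\ge H(X),\ 0\le R_{\mathcal A}\le G(H(X))\}.$$
Equality holds if the redundancy $\log q-H(X)$ is admissible.

The inner bound in Theorem 1 of [1] contains the point with $R=H(X)$ and $R_{\mathcal A}=G(H(X))+\log q-H(X)$. It therefore fails for every source in Theorem 3. In the admissible case, it overstates the tolerable storage by exactly the redundancy of the source.

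*Example.* Take the binary symmetric channel with crossover probability $p\in(0,1/2)$, and put $\rho=1-2p$. Let $h$ be the binary entropy and $*$ binary convolution. Write $H(X)=h(\beta*p)$ with $0<\beta<1/2$. By [10],
$$G(H(X))=h(\beta*p)-h(\beta),$$
whereas the threshold in [1] is $\log2-h(\beta)$.

Here $\sigma=\eta=\rho^2$, $\tau=\rho^4$, $\kappa=2$ and $I_W\ge\rho^2/2$. Condition (B) thus omits at most a fraction $88\rho^2/(1-\rho^2)$ of the interval $(0,I_W)$. For $p=0.49$ this is below $3.6\%$. For $p=0.4$, condition (A) holds when $\beta\le0.09$, which covers the storage thresholds from $0.55$ to $0.97$ bit.

## IV. Proofs of the Results

### A. An Attack on Every Affine Encoder

*Proof of Theorem 1:* We may assume $\ell:=g(R_{\mathcal A}+r)-r>0$. Fix $0<\epsilon<\min\{\ell/4,1/2\}$.

Let $(U,Z^*,K^*)$ attain $g(R_{\mathcal A}+r)$, where $Z^*=(S,Y^*)$. Let $B$ be uniform on $\mathcal X$ and independent of these variables, and put
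$$Z=(S,Y^*+B),\qquad K=K^*+B .$$
Then $(Z,K)$ has the prescribed law and $(U,B)\leftrightarrow Z\leftrightarrow K$. Furthermore,
$$I(U,B;Z|K)=I(U;Z^*)-I(U;K^*)\le R_{\mathcal A}-\ell . \tag{1}$$

Take $n$ independent copies. Let $A_{[j]}$ consist of the first $j$ columns of $A$, and set $V_j=(U^n,B^nA_{[j]})$. Then
$$q^n\,p_{K^n|V_j}(k^n|u^n,w)=q^j\Pr\{K^{*n}A_{[j]}=k^nA_{[j]}-w\mid U^n=u^n\}. \tag{2}$$
Let $\imath_j=\log[q^np(K^n|V_j)]$. By (2), this is a function of the i.i.d. pairs $(U_t,K_t^*)$.

For each $t$, the probability in (2), evaluated at $(K^n,V_j)$, has the form $\sum_xp_{K^*|U}(K_t^*+x|U_t)F_x$. Here the $F_x\ge0$ do not depend on $(U_t,K^*_t)$. Changing one pair therefore changes $\imath_j$ by at most $-\log\min p_{N|S}$. By McDiarmid's inequality, $(\imath_j-\mathbb E\imath_j)/n\to0$ in probability, uniformly in $j$.

The mean $\mathbb E\imath_j=j\log q-H(K^{*n}A_{[j]}|U^n)$ starts at $0$, has increments at most $\log q$, and is at least $n\ell-o(n)$ at $j=m$. Choose $j$ with $\mathbb E\imath_j=n(\ell-3\epsilon)+O(1)$, and write $V=V_j$. Since $V\leftrightarrow Z^n\leftrightarrow K^n$,
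$$\log\frac{p(V|Z^n)}{p(V)}=\imath_j+\log\frac{p(Z^n|U^n,B^n,K^n)}{p(Z^n|K^n)}+\log\frac{p(Z^n|V,K^n)}{p(Z^n|U^n,B^n,K^n)} .$$
The middle term is an i.i.d. sum controlled by (1). The ratio in the last term has mean at most one. Hence, with probability tending to one,
$$p(V|Z^n)\le e^{n(R_{\mathcal A}-\epsilon)}p(V)\quad\text{and}\quad K^n\in\mathcal T_V,$$
where $\mathcal T_v=\{k^n:q^np(k^n|v)\ge e^{n(\ell-4\epsilon)}\}$. Each $\mathcal T_v$ is invariant by (2), and $p_K^n(\mathcal T_v)\le e^{-n(\ell-4\epsilon)}$.

It follows that, for all $z^n$ outside a set of probability $o(1)$,
$$p_V\{v:\overline W^n(\mathcal T_v|z^n)\ge1-\epsilon\}\ge\tfrac12e^{-n(R_{\mathcal A}-\epsilon)} .$$
A list of $\lfloor e^{nR_{\mathcal A}}\rfloor$ independent samples from $p_V$ contains such a $v$ with probability $1-o(1)$. Let the adversary store its index $M$. For some fixed list and all large $n$, we get $\Pr\{K^n\in\mathcal T_{v(M)}\}\ge1-2\epsilon$.

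This event depends only on $(K^nA,M)$. Data processing for the divergence gives
$$I(K^nA;M)\ge(1-2\epsilon)\,n(\ell-4\epsilon)-\log2 .$$
Let $\epsilon\to0$. ∎

### B. Random Coding Arguments

From here on, boldface letters denote sequences of length $n$. A *shell* is a translate of a conditional type class in $\mathcal X^n$ given a pair $(\mathbf s,\mathbf s')$ of state sequences.

**Lemma 1.** Let $(1-m/n)\log q\to r>0$. There is $\delta>0$ such that a uniformly random $A$ has the following two properties with probability tending to one.

a) For every nonzero column vector $c\in\mathcal X^m$, the vector $Ac$ has Hamming weight at least $\delta n$.

b) Every shell $\mathcal E$ satisfies $|\mathcal E\cap\Lambda|\le q^{\lceil\sqrt n\rceil}+e^{n^{2/3}}|\mathcal E|\,q^{-m}$.

The proof is in Appendix B. We call such a matrix *good*. By a), a good matrix has rank $m$.

Let $J(\mathbf z,\mathbf z')$ be the value of $J$ at the joint type of $(\mathbf z,\mathbf z')$.

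**Lemma 2.** Let $A$ be good. If the law of $\mathbf Z'$ is invariant, then
$$I(\mathbf Z;\mathbf Z')\ge n\,\mathbb E\min\{r,J(\mathbf Z,\mathbf Z')\}-o(n).$$

*Proof:* Given $(\mathbf S',\mathbf Y'A)$, the vector $\mathbf Y'$ is uniform on a coset of $\Lambda$. Hence
$$I(\mathbf Z;\mathbf Z')\ge\log|\Lambda|-H(\mathbf Y'|\mathbf S',\mathbf Y'A,\mathbf Z).$$
Condition also on the type of $(\mathbf S,\mathbf S',\mathbf Y'-\mathbf Y)$, at a cost of $O(\log n)$. Then $\mathbf Y'$ lies in a known coset of $\Lambda$ and in a known shell of size at most $q^ne^{-nJ}$. By Lemma 1 b), there are at most $e^{n[r-J]^++o(n)}$ candidates. Finally, $\log|\Lambda|=nr+o(n)$. ∎

We also need the one-helper converse in a form that tolerates a small change of measure.

**Lemma 3.** Let $Q=Q^{(n)}$ be laws of finite-valued variables $(V,\mathbf Z,\mathbf K)$ under which the type of $\mathbf S$ tends uniformly to $p_S$. Suppose that
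$$D(Q_{\mathbf K|V\mathbf Z}\|\overline W^n)=o(n),\qquad D(Q_{\mathbf Z|V}\|p_Z^n)\le nt+o(n).$$
Then $n\log q-H(\mathbf K|V)\le ng(t)+o(n)$.

The proof is in Appendix C.

### C. Expansion of Invariant Sets

**Proposition 1.** Let $r$ be admissible, let $\alpha,d\ge0$, and let $A_n$ be good, where $n$ runs through an infinite set. Let $\mathcal B\subseteq\mathcal Z^n$ and $\mathcal T\subseteq\mathcal X^n$ be invariant sets with
$$p_Z^n(\mathcal B)\ge e^{-n\alpha},\qquad p_K^n(\mathcal T)\le e^{-nd}.$$
Suppose that, uniformly over $\mathbf z\in\mathcal B$, the state type tends to $p_S$ and $\overline W^n(\mathcal T|\mathbf z)\ge e^{-o(n)}$. Then
$$d\le[g(\alpha+r)-r]^+ .$$

For the binary symmetric channel this has a simple meaning. Take any $e^{nh(\beta)}$ syndromes, and add the syndrome of the channel noise. A set that contains the result with probability at least $1/2$, from each starting point, has at least $e^{-o(n)}\min\{2^m,e^{nh(\beta*p)}\}$ elements.

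The proof occupies this subsection. We assume, for a contradiction, that
$$\epsilon:=d-[g(\alpha+r)-r]^+>0 .$$

*Paths:* Define the invariant law
$$\pi(\mathbf z,\mathbf k)=p_Z^n(\mathbf z|\mathcal B)\,\frac{\overline W^n(\mathbf k|\mathbf z)\,\mathbf 1\{\mathbf k\in\mathcal T\}}{\overline W^n(\mathcal T|\mathbf z)} .$$
Let $P_l$ be the law of the Markov chain
$$\mathbf Z_0,\mathbf K_0,\mathbf Z_1,\mathbf K_1,\dots,\mathbf K_{l-1},\mathbf Z_l$$
in which every $(\mathbf Z_j,\mathbf K_j)$ and every $(\mathbf Z_{j+1},\mathbf K_j)$ has law $\pi$. Reversing the chain preserves $P_l$.

An *$l$-path*, for a fixed integer $l$, is a sequence of laws $Q$ of these variables with two properties. First, $D(Q\|P_l)=o(n)$. Second, $Q$ is invariant when one element of $\Lambda$ is added to all the variables simultaneously.

For an $l$-path, the chain rule for divergence and the bound $\pi(\mathbf k|\mathbf z)\le e^{o(n)}\overline W^n(\mathbf k|\mathbf z)$ give the following facts.

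- **(F1)** Given any one variable of the chain, the mutual information between the variables to its left and those to its right is $o(n)$.
- **(F2)** Both $D(Q_{\mathbf K_j|\mathbf Z_0\mathbf Z_j}\|\overline W^n(\cdot|\mathbf Z_j))$ and $D(Q_{\mathbf K_j|\mathbf Z_{j+1}}\|\overline W^n(\cdot|\mathbf Z_{j+1}))$ are $o(n)$.
- **(F3)** $D(Q_{\mathbf Z_j}\|p_Z^n)\le n\alpha+o(n)$ and $H(\mathbf K_j)\le n(\log q-d)$.

Put $\xi(\mathbf z)=(\xi_{z_t})_{t\le n}$. For random arrays of this shape, set $\langle a,a'\rangle=\frac1n\sum_t\mathbb E\langle a_t,a'_t\rangle$, with the corresponding norm. To an $l$-path we attach
$$I_j=\tfrac1nI(\mathbf Z_0;\mathbf Z_j),\qquad c_j=\tfrac1nI(\mathbf Z_0;\mathbf K_j|\mathbf Z_{j+1}),\qquad a_j=\mathbb E[\xi(\mathbf Z_j)|\mathbf Z_0].$$

Only finitely many paths will be used. We may therefore pass to a subsequence on which all the normalized informations and inner products below converge. We denote the limits by the same symbols and omit $o(1)$ terms. For example, $\|a_0\|^2=\sigma$.

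Call an $l$-path *tight* if $I_l\ge r$. By (F1), a tight path has $I_1\ge\dots\ge I_l\ge r$. We show that tight paths are short, that one exists, and that its length can always be doubled.

**Lemma 4.** A tight $l$-path satisfies
$$I_1+d+c_0\le I_W, \tag{3}$$
$$(I_{j+1}-r)+c_j\le\eta(I_j-r)-\epsilon\qquad(1\le j<l). \tag{4}$$
In particular, $l\le1+I_W/\epsilon$.

*Proof:* For $0\le j<l$,
$$I_{j+1}+c_j\overset{\rm(a)}=\tfrac1nI(\mathbf Z_0;\mathbf K_j)\overset{\rm(b)}\le\log q-d-\tfrac1nH(\mathbf K_j|\mathbf Z_0)\overset{\rm(c)}\le g(\alpha+I_j)-d .$$
Here (a) uses the chain rule and (F1), and (b) uses (F3). For (c), apply Lemma 3 with $V=\mathbf Z_0$. Its hypotheses follow from (F2), (F3) and the identity
$$D(Q_{\mathbf Z_j|\mathbf Z_0}\|p_Z^n)=I(\mathbf Z_0;\mathbf Z_j)+D(Q_{\mathbf Z_j}\|p_Z^n).$$
Now $g\le I_W$ gives (3), and $g(\alpha+I_j)\le g(\alpha+r)+\eta(I_j-r)$ gives (4). By (4), $0\le I_l-r\le I_W-(l-1)\epsilon$. ∎

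**Lemma 5.** A tight $1$-path exists.

*Proof:* Condition $P_1$ on the most probable type of $(\mathbf S_0,\mathbf S_1,\mathbf Y_1-\mathbf Y_0)$. This event is invariant and has probability $n^{-O(1)}$, so the result is a $1$-path. Under it, $J(\mathbf Z_0,\mathbf Z_1)$ is a constant $J$.

Let $S,S',N,N'$ be the entries of $\mathbf S_0$, $\mathbf S_1$, $\mathbf K_0-\mathbf Y_0$, $\mathbf K_0-\mathbf Y_1$ at a uniformly random coordinate. By (F2), the laws of $(S,N)$ and $(S',N')$ both tend to $p_{SN}$. Put $h_N=\log q-I_W$. Then
$$\begin{aligned}\tfrac1nH(\mathbf K_0|\mathbf Z_0,\mathbf Z_1)&\le H(N|S,S',N-N')\\&=H(N,N'|S,S')-H(N-N'|S,S')\\&\le2h_N-\log q+J .\end{aligned}$$
By Lemma 3 and $g\le I_W$, both $\frac1nH(\mathbf K_0|\mathbf Z_0)$ and $\frac1nH(\mathbf K_0|\mathbf Z_1)$ are at least $h_N$. Using (F1) and (F3), we obtain
$$I_1=\tfrac1n\big[H(\mathbf K_0)-H(\mathbf K_0|\mathbf Z_0)-H(\mathbf K_0|\mathbf Z_1)+H(\mathbf K_0|\mathbf Z_0,\mathbf Z_1)\big]\le J-d .$$
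Lemma 2 gives $I_1\ge\min\{r,J\}$. Since $d>0$, the minimum cannot be $J$. Hence $I_1\ge r$. ∎

The next two lemmas show that the endpoint of a tight path remains correlated with its starting point coordinate by coordinate.

**Lemma 6.** Every $l$-path satisfies
$$\|a_j-a_{j+1}\|^2\le\kappa c_j\quad(0\le j<l),\qquad \langle a_0,a_1\rangle\ge I_W-c_0 .$$

*Proof:* We have
$$\begin{aligned}c_j&\overset{\rm(a)}=\tfrac1nD\big(Q_{\mathbf K_j|\mathbf Z_0\mathbf Z_{j+1}}\|\overline W^n(\cdot|\mathbf Z_{j+1})\big)\\&\overset{\rm(b)}\ge\tfrac1n\sum_tD\big(Q_{K_{j,t}|\mathbf Z_0}\|p_K+a_{j+1,t}\big)\\&\overset{\rm(c)}=\tfrac1n\sum_t\mathbb E\,D(p_K+a_{j,t}\|p_K+a_{j+1,t}).\end{aligned} \tag{5}$$
For (a), use the second part of (F2). For (b), use superadditivity of the divergence from a product law. Then average over $\mathbf Z_{j+1}$ given $\mathbf Z_0$, using joint convexity.

For (c), the first part of (F2) and Pinsker's inequality show that $Q_{K_{j,t}|\mathbf Z_0}$ and $p_K+a_{j,t}$ differ by $o(1)$ on average. The divergence is uniformly continuous here, because its second argument is bounded below by $\min p_{N|S}$.

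The first claim follows from (5) and Property 1 b). For the second, $\log(1+x)\le x$ gives
$$D(p_K+a_{0,t}\|p_K+a_{1,t})\ge D(p_K+a_{0,t}\|p_K)-\langle a_{0,t},a_{1,t}\rangle .$$
The first term on the right averages to $I_W$. ∎

**Lemma 7.** Every tight $l$-path satisfies $\|a_l\|^2>\Gamma(r)$.

*Proof:* Multiply (4) by $\eta^{-j}$ and sum over $j$. The sum telescopes and gives
$$\sum_{j=1}^{l-1}\eta^{-j}c_j\le I_1-r . \tag{6}$$

*Case (A).* By (3) and (6), $\sum_{j=0}^{l-1}\eta^{-j}c_j\le I_W-r$. Lemma 6 and the Cauchy–Schwarz inequality give
$$\|a_0-a_l\|\le\sum_{j=0}^{l-1}\sqrt{\kappa c_j}\le\sqrt{\frac{\kappa(I_W-r)}{1-\eta}} .$$
Since $\|a_0\|=\sqrt\sigma$, the claim follows.

*Case (B).* Put $\omega=I_1+d\ge r$. Lemma 6 and (3) give $\langle a_0,a_1\rangle\ge\omega$. As in the first case, (6) gives $\|a_1-a_l\|^2\le\kappa\eta(I_1-r)/(1-\eta)$. Therefore
$$\langle a_0,a_l\rangle\ge\omega-\sqrt{\kappa\nu(\omega-r)}\ge\omega\Big(1-\sqrt{\frac{\kappa\nu}{4r}}\Big)\ge0.89\,\omega . \tag{7}$$
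We used $4r(\omega-r)\le\omega^2$ and $\kappa\nu/(4r)<1/88$.

To turn (7) into a lower bound on $\|a_l\|$, we use the size of $\mathcal B$. Let $L=\lceil1/(2\eta)\rceil$. Let $V$ consist of $L$ copies $\mathbf Z_l^{(1)},\dots,\mathbf Z_l^{(L)}$ of $\mathbf Z_l$ that are conditionally independent given $\mathbf Z_0$. Then $\frac1nI(V;\mathbf Z_0)\le LI_1$.

Put $\hat a=\mathbb E[a_0|V]$. Let $\mathbf K$ be a fresh output of $\overline W^n$ with input $\mathbf Z_0$, so that $K_t$ has law $p_K+\hat a_t$ given $V$. Then
$$\frac{\|\hat a\|^2}{\kappa}\overset{\rm(a)}\le\log q-\tfrac1nH(\mathbf K|V)\overset{\rm(b)}\le g(\alpha+LI_1)\le r+d+\eta(LI_1-r)\overset{\rm(c)}\le\tfrac32\omega . \tag{8}$$
Here (a) uses Property 1 b) and subadditivity of entropy, (b) uses Lemma 3 and (F3), and (c) uses $r\le I_1$ and $\eta(L-1)\le1/2$.

The average $\bar\xi=\frac1L\sum_i\xi(\mathbf Z_l^{(i)})$ is a function of $V$. Its conditional mean given $\mathbf Z_0$ is $a_l$. By conditional independence,
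$$\|\bar\xi\|^2\le\|a_l\|^2+\sigma/L\le\|a_l\|^2+2\nu .$$
Moreover, $\langle a_0,a_l\rangle=\langle a_0,\bar\xi\rangle=\langle\hat a,\bar\xi\rangle\le\|\hat a\|\,\|\bar\xi\|$. With (7), (8) and $2\nu<r/(11\kappa)$, this yields
$$\|a_l\|^2\ge\frac{(0.89)^2\omega}{1.5\,\kappa}-2\nu>0.43\,\frac r\kappa .$$
On the other hand, $\Gamma(r)\le\sqrt{2\nu r}<\sqrt{2/11}\;r/\kappa<0.43\,r/\kappa$. ∎

**Lemma 8.** If a tight $l$-path exists, then a tight $2l$-path exists.

*Proof:* Let $Q$ be a tight $l$-path. Take two copies of it that share $\mathbf Z_0$ and are conditionally independent given $\mathbf Z_0$. Read the first copy backwards and the second forwards. This gives an invariant law $Q'$ on chains of length $2l$. By reversibility of the chain,
$$D(Q'\|P_{2l})\le2D(Q\|P_l)=o(n).$$

The endpoints $\mathbf Z',\mathbf Z''$ satisfy $\langle\xi(\mathbf Z'),\xi(\mathbf Z'')\rangle=\|a_l\|^2$. By Lemma 7, this exceeds $\Gamma(r)+2\gamma$ for some $\gamma>0$. Consider the invariant event
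$$\mathcal F=\Big\{\tfrac1n\sum_t\langle\xi_{Z'_t},\xi_{Z''_t}\rangle\ge\Gamma(r)+\gamma\Big\}.$$
The average in its definition is bounded, so $Q'(\mathcal F)$ is bounded away from zero. Hence
$$D(Q'(\cdot|\mathcal F)\|P_{2l})\le\frac{D(Q'\|P_{2l})+\log2}{Q'(\mathcal F)}=o(n),$$
and $Q'(\cdot|\mathcal F)$ is a $2l$-path.

For large $n$, we have $J(\mathbf Z',\mathbf Z'')>r$ on $\mathcal F$. Otherwise some limit of joint types would have state marginals $p_S$, would satisfy $J\le r$, and would have mean inner product above $\Gamma(r)$. This contradicts the definition of $\Gamma$. By Lemma 2, the new path is tight. ∎

*Proof of Proposition 1:* Start from Lemma 5 and apply Lemma 8 until the length exceeds $1+I_W/\epsilon$. The number of applications does not depend on $n$. The resulting tight path contradicts Lemma 4. ∎

### D. Upper Bounds on $L_n(A,R_{\mathcal A})$

For a stored value $i$, let $f_i(y)=q^m\Pr\{K^nA=y|M=i\}$. This is a density with respect to the uniform law on $\mathcal X^m$, and
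$$I(K^nA;M)=\mathbb E\log f_M(K^nA).$$

**Lemma 9.** Let $r$ be admissible, let $A_n$ be good, and let $d>[g(R_{\mathcal A}+r)-r]^+$. There is $\gamma>0$ such that, for all large $n$ and all $\varphi_{\mathcal A}$,
$$\Pr\{f_M(K^nA)>e^{nd}\}\le e^{-n\gamma}.$$

*Proof:* Choose $\alpha>R_{\mathcal A}$ with $d>[g(\alpha+r)-r]^+$. Let $\mathcal T$ be invariant with $p_K^n(\mathcal T)\le e^{-nd}$. Define $\mathcal B_\beta(\mathcal T)$ as the set of $\mathbf z$ whose state type is within $\beta$ of $p_S$ and for which $\overline W^n(\mathcal T|\mathbf z)\ge e^{-n\beta}$. This set is invariant.

There is $\beta>0$ such that $p_Z^n(\mathcal B_\beta(\mathcal T))<e^{-n\alpha}$ for all large $n$ and all such $\mathcal T$. If not, we could let $\beta\to0$ along a subsequence and contradict Proposition 1.

Each set $\mathcal T_i=\{\mathbf k:f_i(\mathbf kA)>e^{nd}\}$ is invariant and has $p_K^n(\mathcal T_i)\le e^{-nd}$. A union bound over the stored values gives
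$$\Pr\{K^n\in\mathcal T_M\}\le\Pr\{\text{the state type is not within }\beta\text{ of }p_S\}+e^{-n\beta}+e^{n(R_{\mathcal A}-\alpha)} .$$
All three terms decay exponentially. ∎

*Proof of Theorem 2:* By Lemma 9, $L_n\le nd+e^{-n\gamma}m\log q$ for every $d>[g(R_{\mathcal A}+r)-r]^+$ and all large $n$. Together with Theorem 1, this proves the limit formula.

Now let $R_{\mathcal A}<G(\log q-r)$, so that $g(R_{\mathcal A}+r)<r$. We set aside a small part of the noise to remove the remaining leakage. For small $\theta>0$, write
$$p_{N|S}=(1-\theta)p'_{N|S}+\theta p_K .$$
Then $p'_{N|S}$ defines a positive symmetric channel $W_\theta$. We can write $K=K'+N''$, where $(K',Z)$ is an input–output pair of $W_\theta$. The variable $N''$ is independent of this pair. It equals $0$ with probability $1-\theta$ and is otherwise uniform.

We check that the hypotheses persist for $W_\theta$. Passing to $W_\theta$ replaces $\xi_z$ by $\xi_z/(1-\theta)$. For any mixture $\xi$ of the $\xi_z$,
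$$D(p_K+\xi\|p_K)=\sum_k\int_0^1\frac{(1-t)\,\xi(k)^2}{q^{-1}+t\xi(k)}\,dt ,$$
and the denominators are at least $\min p_{N|S}$. So $g$ and $\eta$ change by factors $1+O(\theta)$. The quantities $I_W,\sigma,\tau,\kappa$ and $\Gamma(r)$ are also continuous in $\theta$. Fix $\theta$ so small that $r$ is admissible for $W_\theta$ and $g(R_{\mathcal A}+r)<r$ still holds for $W_\theta$.

Apply Lemma 9 to $W_\theta$ with $d=\theta\delta$. Split the density of $K'^nA$ given $M=i$ as $f_i^-+f_i^+$, where $f_i^+$ is its restriction to the points at which it exceeds $e^{nd}$. With norms taken under the uniform law,
$$\|f_i^-\|_2^2\le e^{n\theta\delta},\qquad \mathbb E\|f_M^+\|_1\le e^{-n\gamma}.$$
Adding $N''^nA$ multiplies the Fourier coefficient indexed by $c$ by $(1-\theta)^{{\rm wt}(Ac)}$. For $c\ne0$, Lemma 1 a) bounds this factor by $e^{-n\theta\delta}$. We apply Parseval's identity to the centered $f_i^-$ and the $L^1$ bound to the centered $f_i^+$. This gives
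$$\mathbb E\|f_M-1\|_1\le e^{-n\theta\delta/2}+2e^{-n\gamma}.$$
Finally, $x\log x\le(1+m\log q)|x-1|$ for $0\le x\le q^m$. Hence
$$L_n\le(1+m\log q)\big(e^{-n\theta\delta/2}+2e^{-n\gamma}\big).$$
This proves the exponential decay. ∎

### E. The Reliable and Secure Rate Region

*Proof of Theorem 3:* We begin with the outer bound. Take reliable encoders, and pass to a subsequence on which $(m/n)\log q\to R'\le R$. Fano's inequality gives $R'\ge H(X)$.

Suppose that $R_{\mathcal A}>G(H(X))$. Since $G(H(X))\ge G(R')$, Theorem 1 and Property 1 a) provide $\ell>0$ and storage maps with
$$m\log q-H(K^nA|M)\ge n\ell$$
for large $n$. It remains to show that the source leaks as well.

Let $\mathbf X_1,\dots,\mathbf X_t$ be independent copies of $X^n$, and put $\Sigma_j=(\mathbf X_1+\dots+\mathbf X_j)A$. By data processing, as in [15],
$$H(K^nA+\Sigma_j|M)-H(K^nA+\Sigma_{j-1}|M)=I(\mathbf X_j;K^nA+\Sigma_j|M)\le\Delta^{(n)} .$$
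Let $\epsilon_t$ be the divergence of the $t$-fold convolution of $p_X$ from $p_K$. The assumption on the support gives $\epsilon_t\to0$. Data processing also gives $H(\Sigma_t)\ge m\log q-n\epsilon_t$. Summing over $j$, we obtain
$$t\Delta^{(n)}\ge H(\Sigma_t)-H(K^nA|M)\ge n(\ell-\epsilon_t).$$
For a fixed large $t$, this shows that $\Delta^{(n)}$ grows linearly. So the pair is not achievable.

Now let $\log q-H(X)$ be admissible, and take $R>H(X)$ and $0<R_{\mathcal A}<G(H(X))$. By Property 1, there is $R'\in(H(X),R)$ such that $\log q-R'$ is admissible and $R_{\mathcal A}<G(R')$. A random matrix of rate $R'$ has vanishing average decoding error [17], and it is good with probability tending to one. Some sequence of good matrices is therefore reliable. Theorem 2 and $\Delta^{(n)}\le L_n$ show that it is secure. ∎

## Appendix

### A. Proof of Property 1

a) Concavity follows from time sharing and the support lemma. Put $\theta_0=q\min p_{N|S}>0$. With probability $\theta_0$, the backward channel can be taken to output a uniform symbol independent of its input. Hence $I(U;K)\le(1-\theta_0)I(U;Z)$, and $\eta<1$.

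The function $g$ is concave and nondecreasing, with $g(0)=0$ and maximum $g(H(Z))=I_W>0$. This gives $\eta>0$, the Lipschitz bound, and strict increase below the maximum. Finally, $I(U;Z|K)=I(U;Z)-I(U;K)$, and $t-g(t)$ is increasing. So the minimum defining $G(\log q-r)$ is attained at $I(U;Z)=g^{-1}(r)$.

b) By Pinsker's inequality,
$$\sum_k(P(k)-P'(k))^2\le\tfrac12\Big(\sum_k|P(k)-P'(k)|\Big)^2\le D(P\|P').$$
All entries of $P$ and $P'$ are at most $p_{\max}=\max p_{N|S}$. Strong convexity of $x\log x$ on $[0,p_{\max}]$ bounds the same sum by $2p_{\max}D(P\|P')$.

c) Given $(S,S')$, the quantity $\langle\xi_Z,\xi_{Z'}\rangle$ is a function of $F=Y'-Y$. It is bounded in absolute value by $\|\xi_Z\|\,\|\xi_{Z'}\|$, and it has mean zero when $F$ is uniform. The Pinsker and Cauchy–Schwarz inequalities give
$$\mathbb E\langle\xi_Z,\xi_{Z'}\rangle\le\sqrt{2J\;\mathbb E\big[\|\xi_Z\|^2\|\xi_{Z'}\|^2\big]}\le\sqrt{2\tau J}.$$

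Next, $\mathbb E\langle\xi_Z,\xi_{Z'}\rangle\le\sigma$, with equality only if $\xi_Z=\xi_{Z'}$ almost surely. Let $\mathcal H_s$ be the group of translations that fix $p_{N|S}(\cdot|s)$. In the case of equality, $F$ lies in a single coset of $\mathcal H_S$ given $(S,S')$. Hence $J\ge\log q-\mathbb E\log|\mathcal H_S|$.

We have $H(N|S=s)\ge\log|\mathcal H_s|$. By positivity, this inequality is strict unless $p_{N|S}(\cdot|s)$ is uniform. Since $I_W>0$, we conclude that $J>I_W$. Compactness now gives $\Gamma(I_W)<\sigma$. The last two claims follow because $\Gamma$ is nondecreasing and (A) and (B) are strict inequalities.

d) For any law $Q$ on $\mathcal Z$,
$$D(Q\overline W\|p_K)\le\Big\|\sum_z(Q(z)-p_Z(z))\xi_z\Big\|^2\le2\max_z\|\xi_z\|^2\,D(Q\|p_Z).$$
Thus $\eta=O(\varepsilon^2)$. Also $\sigma$ and $I_W$ are of exact order $\varepsilon^2$, while $\tau=O(\varepsilon^4)$ and $\kappa\le q$. Hence $11\kappa^2\nu/I_W=O(\varepsilon^2)$. ∎

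### B. Proof of Lemma 1

For $c\ne0$, the vector $Ac$ is uniform on $\mathcal X^n$. So for $\delta<1/2$, part a) fails with probability at most $q^{m-n}e^{n(h(\delta)+\delta\log q)}$. This tends to zero when $\delta$ is small.

For part b), put $j=\lceil\sqrt n\rceil$ and fix a shell $\mathcal E$. The set $\mathcal E\cap\Lambda$ contains at least $([\,|\mathcal E\cap\Lambda|-q^j\,]^+)^j$ ordered linearly independent $j$-tuples. A fixed independent $j$-tuple lies in $\Lambda$ with probability $q^{-mj}$. So the expected number of such tuples is at most $(|\mathcal E|q^{-m})^j$.

By Markov's inequality, part b) fails for $\mathcal E$ with probability at most $e^{-jn^{2/3}}\le e^{-n^{7/6}}$. There are only $e^{O(n)}$ shells. ∎

### C. Proof of Lemma 3

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $U=(V,Z^{T-1},K^{T-1},T)$. Then $H(\mathbf K|V)\ge nH(K_T|U)$. The chain rule gives
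$$D(Q_{Z_T|U}\|p_Z)\le D(Q_{Z_TK_T|U}\|p_{ZK})=\tfrac1nD(Q_{\mathbf Z\mathbf K|V}\|p_{ZK}^n)\le t+o(1).$$
The chain rule and convexity give $D(Q_{K_T|UZ_T}\|\overline W)=o(1)$.

We now make three changes to $(U,Z_T,K_T)$.

1. Replace $K_T$ by an exact output of $\overline W$ with input $Z_T$. By Pinsker's inequality and uniform continuity of entropy on the laws over $\mathcal X$, this changes $H(K_T|U)$ by $o(1)$.
2. Add one independent uniform symbol to both $Y_T$ and $K_T$, and include that symbol in $U$. This preserves $H(K_T|U)$, the divergence $D(Q_{Z_T|U}\|p_Z)$, and the channel from $Z_T$ to $K_T$. The law of $Z_T$ is now $p_Z+o(1)$.
3. Since $p_Z>0$, one further value of $U$, of probability $o(1)$, makes this law exactly $p_Z$. The conditional entropy and the divergence change by $o(1)$.

The result is a Markov chain $U\leftrightarrow Z\leftrightarrow K$ with $(Z,K)\sim p_{ZK}$ and $I(U;Z)\le t+o(1)$. Hence $\log q-H(K_T|U)\le g(t)+o(1)$ for the original variables. ∎
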